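\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\paren}[1]{\left(#1\right)}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}

\title{The Worst Case of the Expected Missing Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the expected missing mass of $t$ samples can be, on finite and on countably infinite spaces. On $n\ge2$ points the maximizer is always unique, and it is uniform exactly when $t\le n+(\sqrt{18n-8}-1)/3$, with the single exception $(n,t)=(6,9)$. For distributions of plateau length at most $a$, we find the maximum to within a factor $1-4/t$ for all $a$ and $t$. The best constant in the Berend--Kontorovich bound $Ca/t$ is $C=1.442709\ldots$, slightly more than $1/\log 2$, and for large $a$ the extremal distributions undergo infinitely many phase transitions in $t/a$. As an application, we find the worst-case sample size for a prescribed coverage to within six draws.
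\end{abstract}

\section{Introduction}
\subsection{Background}

Draw $X_1,\ldots,X_t$ independently from a distribution $P=(p_s)$ on a countable set $S$. The \emph{missing mass}
\[
U_t=P(S\setminus\{X_1,\ldots,X_t\})
\]
is the conditional probability that one more draw yields a new element. Its study goes back to \citet{Good}, and its mean is
\[
\E U_t=\sum_{s\in S}f(p_s),\qquad f(x)=x(1-x)^t .
\]
This tends to $0$ as $t\to\infty$, but a rate can be guaranteed only if $P$ is restricted. One may bound the size of $S$, or the \emph{plateau length}
\[
\ell(P)=\sup_{0<x<1}\left|\{s\in S: x/2\le p_s<x\}\right| .
\]
The main theorem of \citet{BK} treats both restrictions. It states that
\begin{equation}\label{eq:BK}
\E U_t\le
\begin{cases}e^{-t/n},&t\le n,\\ n/(et),&t>n\end{cases}
\quad\text{if }|S|=n,
\qquad\qquad
\E U_t\le\frac{\ell(P)}{ct}\quad\text{if }S=\N,
\end{equation}
with an unspecified universal constant $c$. The same paper shows that these bounds have the right order. It also shows that on $n$ points the maximizer of $\E U_t$ is uniform below a threshold $\tau(n)=n+\sqrt{2n}(1+o(1))$ and has one heavy atom above it. Whether the two kinds of maximizer can tie is left open.

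We replace these estimates by sharp ones. We compute the threshold for every $n$ and rule out ties. On countable spaces we find the best constant, the dependence of the worst case on the ratio $t/\ell(P)$, and the shape of the extremal distributions.

\subsection{Related work}

For $|S|=n$, \citet{BK} report the bound $n(1-1/n)^n/t$, due to \citet{Bop}. For $S=\N$, the best explicit constant that we know of follows from work of \citet{BGY} on the number of occupied boxes: their formulas (3.1) and (3.14) give $\E U_t\le2\ell(P)/t$. We borrow from that paper the splitting of a distribution into sequences with successive ratios at most $1/2$. Conditions under which $t\,\E U_t$ stays bounded are studied by \citet{BG} and \citet{Zhang}. \citet{DGP} bound $\E U_t$ through the counting function of $P$; their bounds cover heavy tails and reduce to $n/(et)$ on finite spaces. The periodic function that appears below is a classical harmonic sum, and its Fourier expansion is standard \citep{FGD}.

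Related extremal problems concern the mean under an entropy constraint \citep{BKZ} and the variance \citep{Sk}. For the deviations of $U_t$, which we do not consider, see \citet{MO}, \citet{BBO} and \citet{Mou}.

\section{Main results}

Throughout, $t\ge1$, $a\ge1$ and $n\ge2$ are integers, $[n]=\{1,\ldots,n\}$, and logarithms are natural. The finite case is governed by
\[
T(n)=n+\left\lfloor\frac{\sqrt{18n-8}-1}{3}\right\rfloor\quad(n\ne6),\qquad T(6)=8 .
\]
For the countable case, put $\phi(y)=ye^{-y}$ and
\[
g(y)=\sum_{j\ge1}\phi(2^{-j}y),\qquad
\Phi(y)=\sum_{j\in\Z}\phi(2^{j}y),\qquad
C=\max_{y>0}\Phi(y).
\]
The maximum exists because $\Phi(2y)=\Phi(y)$. Let $\hat g$ be the least concave majorant of $g$ on $[0,\infty)$. Our first result sharpens both parts of (\ref{eq:BK}).

\begin{thm}\label{thm:UB}
The following upper bounds hold.
\begin{itemize}
\item[(i)] For $S=[n]$, with $\delta_d=\min\{1,(d+2)e^{2-d}\}$,
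\[
\E U_t\le
\begin{cases}
(1-1/n)^t,&t\le T(n),\\[1mm]
(n-1+\delta_{t-n})\dfrac{t^t}{(t+1)^{t+1}},\quad&t>T(n).
\end{cases}
\]
\item[(ii)] For $S=\N$ and $\ell(P)\le a$,
\[
\E U_t\le\frac at\,\hat g\paren{\frac ta}<\frac{Ca}{t},\qquad C=1.442709\ldots .
\]
When $t\le14a$, the middle expression equals $\sum_{j\ge1}2^{-j}e^{-t/(2^ja)}$.
\end{itemize}
\end{thm}

\begin{prop}\label{prop:tight}
These bounds are sharp in the following sense.
\begin{itemize}
\item[(i)] The bound $(1-1/n)^t$ is attained for $t\le T(n)$ and fails for every $t>T(n)$. For $t>T(n)$, some distribution on $[n]$ has $\E U_t>(n-1)t^t/(t+1)^{t+1}$.
\item[(ii)] For all $a$ and $t$, some distribution $P$ on $\N$ has $\ell(P)=a$ and
\[
\E U_t\ge\paren{1-\frac4t}\frac at\,\hat g\paren{\frac ta}.
\]
Moreover $\hat g(\lambda)\to C$ as $\lambda\to\infty$, so $C$ is the best constant for each fixed $a$.
\end{itemize}
\end{prop}

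\begin{rem}
The average of $\Phi$ on a logarithmic scale is $1/\log2=1.442695\ldots$. This natural candidate for the constant is too small, by about $1.4\cdot10^{-5}$.
\end{rem}

We now describe the maximizers. Distributions with the same multiset of positive masses are identified.

\begin{thm}\label{thm:finite}
For all $n$ and $t$, the expected missing mass has exactly one maximizer among the distributions on $[n]$.
\begin{itemize}
\item[(i)] For $t\le T(n)$, it is the uniform distribution.
\item[(ii)] For $t>T(n)$, it is $(x,\ldots,x,1-(n-1)x)$, where $x$ is the smallest solution in $(1/(t+1),1/n)$ of $f'(x)=f'(1-(n-1)x)$.
\end{itemize}
\end{thm}

\begin{rem}
The form of the maximizer is due to \citet[Theorem 5]{BK}. What is new is the exact threshold and the absence of a tie, which settles the question in their Remark 6.
\end{rem}

For the countable case we need some terminology. A \emph{chain} is a nonnegative sequence $\by=(y_1,y_2,\ldots)$ with $y_{j+1}\le y_j/2$ for all $j$. Its \emph{mass} is $\|\by\|_1$. The \emph{geometric} chain of mass $\lambda$ is $\bd(\lambda)=(\lambda/2,\lambda/4,\ldots)$.

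If $p_1\ge p_2\ge\ldots$ and $\ell(P)\le a$, then $p_{i+a}\le p_i/2$ for all $i$, since otherwise $a+1$ masses would lie in $[x/2,x)$ for $x$ just above $p_i$. Thus
\[
(tp_i,\ tp_{i+a},\ tp_{i+2a},\ldots),\qquad i\in[a],
\]
are $a$ chains of total mass $t$, which we call the \emph{chains of $P$}. Conversely, any $a$ chains of total mass $t$ give, after division by $t$, a distribution with $\ell(P)\le a$. The chains of mass at most a given number form a compact set in the norm $\|\cdot\|_1$, so $\E U_t$ attains its maximum subject to $\ell(P)\le a$.

Let $P_a$ be the distribution with $a$ atoms of mass $2^{-j}/a$ for each $j\ge1$. It is the example used for the lower bound in \citet{BK}, and all its chains equal $\bd(t/a)$.

\begin{thm}\label{thm:countable}
Consider the maximizers of $\E U_t$ subject to $\ell(P)\le a$.
\begin{itemize}
\item[(i)] There are $0=\alpha_1<\beta_1<\alpha_2<\beta_2<\ldots$ such that
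\[
\Lambda:=\{\lambda\ge0:\hat g(\lambda)=g(\lambda)\}=\bigcup_{k\ge1}[\alpha_k,\beta_k].
\]
Here $14.5<\beta_1<16.8$, and both $\alpha_k$ and $\beta_k$ are $2^{k-1}\lambda_1+o(1)$ as $k\to\infty$, for a constant $\lambda_1\in(14.5,14.6)$.
\item[(ii)] If $t<2a$, then $P_a$ is the unique maximizer. For every compact set $K\subset[0,\beta_1)\cup\bigcup_{k\ge2}(\alpha_k,\beta_k)$ there is $a_0$ such that the same holds whenever $a\ge a_0$ and $t/a\in K$.
\item[(iii)] Suppose that $a\to\infty$ and $t/a\to(1-\theta)\beta_k+\theta\alpha_{k+1}$, where $0<\theta<1$. For any choice of maximizers and every sufficiently small $\eps>0$, the fractions of their chains within $\|\cdot\|_1$-distance $\eps$ of $\bd(\beta_k)$ and of $\bd(\alpha_{k+1})$ tend to $1-\theta$ and $\theta$, respectively. In particular, $P_a$ is eventually not a maximizer.
\end{itemize}
\end{thm}

\begin{rem}
On a finite space the uniform distribution loses its optimality once. In the limit of large $a$, the distribution $P_a$ loses and regains it each time $t/a$ doubles. We do not make $a_0$ explicit, and for small $a$ and $t\ge2a$ we determine only the maximum value, to the accuracy of Proposition \ref{prop:tight}.
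\end{rem}

\section{Proofs}

The first two lemmas concern $S=[n]$. Put $m=t+1$ and $h=m-n$. For $h\ge1$ and $0\le s\le h/n$, define
\[
x=\frac{1+s}{m},\qquad z=1-(n-1)x=\frac{h+1-(n-1)s}{m},\qquad G(s)=(n-1)f(x)+f(z).
\]
The value $s=h/n$ gives the uniform distribution. Since $f'(x)=(1-mx)(1-x)^{t-1}$, the function $f$ increases up to $1/m$ and decreases afterwards. Moreover, for $s>0$,
\[
G'(s)=(n-1)m^{-t}s(t-s)^{t-1}\bigl(e^{L(s)}-1\bigr),
\]
where
\[
L(s)=\log\frac{h-(n-1)s}{s}+(t-1)\log\frac{(n-1)(1+s)}{t-s}.
\]

\begin{lem}\label{lem:shape}
Suppose that $\E U_t$ has a nonuniform maximizer on $[n]$.
\begin{itemize}
\item[(i)] Either $h\ge4$, or $h=3$ and $n\le4$.
\item[(ii)] The maximizer is $(x,\ldots,x,z)$ with $s=s^*$, the smallest zero of $L$ in $(0,h/n)$. Also $s^*<1$, and $L>0$ on $(0,s^*)$.
\item[(iii)] The number $\kappa=(t(n-1)-1)/(t-1)^2$ satisfies $0<\kappa<\min\{1,h/4\}$, and
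\[
(t-1)s^*\le v:=\frac{2}{1+\sqrt{1-4\kappa/h}}<2 .
\]
\end{itemize}
\end{lem}

\begin{proof}
We first repeat the reduction of \citet{BK}. We have $t\ge2$, since $f$ is strictly concave for $t=1$. As $f'(0)>f'(p)$ for $0<p\le 1$, all masses of a maximizer are positive, and so $f'$ takes the same value at all of them. Now $f'$ decreases strictly on $[0,2/m]$ and increases strictly to $0$ on $[2/m,1]$. Hence the masses take two values, with $1/m<x<2/m<z$. The value $z$ occurs only once, because $f$ is strictly convex near $z$. Since $x<1/n$, we get $h\ge1$ and $x=(1+s^*)/m$ with $0<s^*<\min\{1,h/n\}$.

Differentiation gives
\[
L'(s)=\frac{t^2-1}{(1+s)(t-s)}-\frac{h}{s(h-(n-1)s)}
=\frac{t\,Q((t-1)s)}{s(1+s)(t-s)(h-(n-1)s)},
\]
where $Q(w)=-\kappa w^2+hw-h$ and $\kappa>0$. We have $L(s^*)=L(h/n)=0$, and $L$ is not constant on any interval, so $L'>0$ somewhere in $(s^*,h/n)$. On the other hand $L'(s^*)\le0$, because $s^*$ maximizes $G$. Therefore the concave quadratic $Q$ has two distinct real roots, that is, $4\kappa<h$, and $(t-1)s^*$ is at most the smaller root, which is $v$. It follows that $L$ decreases strictly on $(0,s^*]$, which proves (ii).

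For $h=1$ we have $\kappa=(n^2-n-1)/(n-1)^2\ge1$. For $h=2$ we have $\kappa=1-2/n^2\ge1/2$. For $h=3$ and $n\ge5$ we have $\kappa=(n^2+n-3)/(n+1)^2\ge3/4$. Each of these contradicts $4\kappa<h$, which proves (i). Finally, $h\ge3$ gives $n-1\le t-3$ and hence $\kappa<1$.
\end{proof}

The next lemma explains the formula for $T(n)$.

\begin{lem}\label{lem:rho}
Let $h\ge1$, and define $\rho$ by $f(1/m)/f(1/n)=(n/(n-1))^\rho$. Put
\[
N=n-\frac12,\qquad D=6N+4h,\qquad \eta=\frac{h^2}{3N+h}+\frac{D}{4N^2}.
\]
Then
\[
\frac{3h^2}{D}<\rho<\bar\rho:=\frac{3h^2}{D-\eta}.
\]
\end{lem}

\begin{proof}
Note that $\eta<h+D/9<D$. The function
\[
H(y)=\log\frac ny+(y-1)\log\frac{1-1/y}{1-1/n}
\]
satisfies $H(m)=\log(f(1/m)/f(1/n))$, $H(n)=H'(n)=0$ and $H''(y)=1/(y(y-1))$. Put $w(u)=H''(n+u)=((N+u)^2-1/4)^{-1}$. Since $\int_0^\infty w=\log(n/(n-1))$, Taylor's formula gives
\[
\rho=\frac{\int_0^\infty(h-u)_+\,w(u)\,du}{\int_0^\infty w(u)\,du}.
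\]
With $w_0(u)=(N+u)^{-2}$ in place of $w$, this ratio equals $\rho_0=h-N\log(1+h/N)$. The quotient $w/w_0$ decreases from $(1-1/(4N^2))^{-1}$ to $1$. Hence
\[
\rho_0\le\rho\le\frac{\rho_0}{1-1/(4N^2)},
\]
where the first inequality is Chebyshev's inequality for two nonincreasing functions. We now use the classical Pad\'e bounds
\[
\frac{u(6+3u)}{6+6u+u^2}<\log(1+u)<\frac{u(6+u)}{6+4u},\qquad u>0.
\]
They hold because the two differences vanish at $0$ and have derivatives $u^4/((1+u)(6+6u+u^2)^2)$ and $u^3/((1+u)(3+2u)^2)$. At $u=h/N$ they give
\[
\frac{3h^2}{D}<\rho_0<\frac{3h^2}{D-h^2/(3N+h)},
\]
and the lemma follows.
\end{proof}

The remaining two lemmas concern $S=\N$. Put
\[
\phi_t(y)=y(1-y/t)_+^t,\qquad g_t(y)=\sum_{j\ge1}\phi_t(2^{-j}y),\qquad r(y)=\sum_{j\ge0}\phi(2^jy).
\]
Then $t\,\E U_t=\sum_i\phi_t(tp_i)$, $\phi_t\le\phi$, and $g=\Phi-r$ on $(0,\infty)$. Every term of $r$ is decreasing on $[1,\infty)$ and convex on $[2,\infty)$.

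\begin{lem}\label{lem:chain}
Let $0<\mu<1$, and let $\psi(y)$ be $\phi(y)$, $\phi(y)-\mu y$ or $\phi_t(y)-\mu y$. For every chain that is not geometric, there is a geometric chain with a strictly larger value of $\sum_j\psi(y_j)$.
\end{lem}

\begin{proof}
Both $\phi$ and $\phi_t$ have derivative decreasing strictly from $1$ to $0$ up to their maximum, and are nonincreasing after it. So there is $b>0$ such that $\psi$ increases strictly on $[0,b]$ and decreases strictly on $[b,\infty)$.

List the terms of the chain that are at least $b$ as $u_0<\ldots<u_q$, with $q=-1$ if there are none. List the other terms as $u_{-1}\ge u_{-2}\ge\ldots$. Let $c=\min\{u_0,2b\}$, or $c=2b$ if $q=-1$. Then $b\le c\le2b$ and $u_{-1}\le c/2$. The chain condition gives
\[
u_i\ge2^ic\ge b\quad(0\le i\le q),\qquad u_i\le2^ic\le b\quad(i<0).
\]
Thus $\psi(u_i)\le\psi(2^ic)$ for every $i\le q$, with equality only if $u_i=2^ic$. The chain $\bd(2^{q+1}c)$ has the required property.
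\end{proof}

\begin{lem}\label{lem:g}
The functions $\Phi$ and $g$ have the following properties.
\begin{itemize}
\item[(i)] $C=1.442709\ldots$, and $\Phi>1.44$ everywhere. The maximum points of $\Phi$ are $\lambda_k=2^{k-1}\lambda_1$, $k\in\Z$, where $14.5<\lambda_1<14.6$ and $r(\lambda_1)<8\cdot10^{-6}$.
\item[(ii)] Theorem \ref{thm:countable}(i) holds, with $\beta_1\ge\lambda_1$ and $\alpha_{k+1}<3\beta_k$ for all $k\ge1$.
\item[(iii)] At each positive $\lambda\in\Lambda$ we have $g''(\lambda)<0<g'(\lambda)<1$, and the tangent to $g$ lies above the graph of $g$. If $\alpha_k<\lambda<\beta_k$, it meets the graph only at $\lambda$. The tangents at $\beta_k$ and $\alpha_{k+1}$ coincide, agree with $\hat g$ between these two points, and meet the graph of $g$ nowhere else.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $\omega=2\pi/\log2=9.06472\ldots$. The $k$th Fourier coefficient of $u\mapsto\Phi(2^u)$ is $\int_{-\infty}^\infty\phi(2^u)e^{-2\pi iku}\,du=\Gamma(1-ik\omega)/\log2$. Hence
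\[
\Phi(y)=\frac1{\log2}\sum_{k\in\Z}\Gamma(1+ik\omega)y^{-ik\omega}
=\frac1{\log2}+A\cos\vartheta+R(y),
\]
where $\vartheta=\omega\log y-\arg\Gamma(1+i\omega)$, $A=2|\Gamma(1+i\omega)|/\log2$, and $R$ collects the terms with $|k|\ge2$. The identity $|\Gamma(1+iu)|^2=\pi u/\sinh\pi u$ gives
\[
1.426\cdot10^{-5}<A<1.427\cdot10^{-5}.
\]
It also shows that the second harmonic has amplitude below $1.4\cdot10^{-11}$, and that each further amplitude is less than $10^{-6}$ times the previous one. Therefore $|R|$, $|yR'|$ and $|y^2R''|$ are all below $10^{-8}$. The value of $C$ and the bound $\Phi>1.44$ follow.

By Stirling's formula with remainder \citep[\S5.11(ii)]{NIST}, $\arg\Gamma(1+i\omega)$ differs from $\omega\log\omega-\omega+\pi/4$ by at most $1/(6\omega)$, modulo $2\pi$. Since $4\cdot2^{1/8}\omega/e=14.546\ldots$, the points where $\cos\vartheta=1$ are $c_k=2^{k-1}c_1$, $k\in\Z$, with $14.51<c_1<14.58$. Let
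\[
J_k=[2^{-1/5}c_k,\ 2^{1/5}c_k].
\]
We have $\cos\vartheta>0.3$ on these intervals and $\cos\vartheta<0.31$ off them. As $y^2\Phi''=-A\omega^2\cos\vartheta+A\omega\sin\vartheta+y^2R''$, we obtain
\begin{align}
y^2\Phi''(y)&<1.4\cdot10^{-3}&&\text{for all }y>0,\label{eq:all}\\
y^2\Phi''(y)&<-10^{-4}&&\text{on each }J_k,\label{eq:on}\\
\Phi(y)&<C-9\cdot10^{-6}&&\text{off }\textstyle\bigcup_kJ_k.\label{eq:off}
\end{align}
So $\Phi$ has exactly one maximum point $\lambda_k$ in each $J_k$, and no others. At that point $|\sin\vartheta|\le10^{-8}/(A\omega)<10^{-4}$. This gives $14.5<\lambda_1<14.6$, and $r(\lambda_1)<r(14.5)<8\cdot10^{-6}$.

\medskip
(ii) and (iii). We use three standard facts about the concave majorant. It is nondecreasing, being concave and nonnegative on $[0,\infty)$. It is affine on each component of the complement of the closed set $\Lambda$. A point $\lambda>0$ lies in $\Lambda$ exactly when the tangent to $g$ at $\lambda$ lies above $g$. Note also that $g(y)\le y$ and $g'(0)=1$, so $0\in\Lambda$ and the tangent at $0$ lies above $g$.

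Let $I_1=[0,2^{1/5}c_1]$ and $I_k=J_k$ for $k\ge2$. These intervals are disjoint, and the right endpoint of $I_1$ lies in $(16.6,16.8)$.

\emph{Step 1: $g''<0$ on every $I_k$.} On $J_k$, $k\ge1$, this follows from (\ref{eq:on}) and the convexity of $r$. On $[0,4]$ it follows term by term from $\phi''(y)=(y-2)e^{-y}$. On $[4,14]$ we have
\[
y^2r''(y)\ge y^2(y-2)e^{-y}>1.9\cdot10^{-3},
\]
since the middle function is log-concave and the inequality holds at both endpoints. Now (\ref{eq:all}) gives $g''<0$ there. As $14\in J_1$, this covers $I_1$.

\emph{Step 2: $\Lambda\subset\bigcup_kI_k$, and each $\Lambda\cap I_k$ is convex.} A point $y$ outside the union exceeds $\lambda_1$, so (\ref{eq:off}) gives $g(y)<C-9\cdot10^{-6}<g(\lambda_1)\le\hat g(y)$. Next, let $u<\lambda<u'$ with $u,u'\in\Lambda\cap I_k$. By Step 1, the tangent at $\lambda$ lies strictly above $g$ on $[u,u']\setminus\{\lambda\}$. To the right of $u'$ it lies strictly above the tangent at $u'$, and to the left of $u$ strictly above the tangent at $u$. Hence $\lambda\in\Lambda$, and its tangent meets the graph only at $\lambda$.

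\emph{Step 3: each $\Lambda\cap I_k$ has more than one point.} For $k=1$, we have $g(\lambda_1)=C-r(\lambda_1)$ and
\[
g'(\lambda_1)=-r'(\lambda_1)\ge(1-1/\lambda_1)r(\lambda_1)>0.9\,r(\lambda_1).
\]
So the tangent at $\lambda_1$ exceeds $C$ from the point $\lambda_1+2\in I_1$ onwards. It lies above $g$ on $I_1$ by Step 1. Thus $\lambda_1\in\Lambda$.

For $k\ge2$, put $\eps=r(\lambda_k)$ and take any $\mu\in[2\eps/\lambda_k,3\eps/\lambda_k]$. The function $g(y)-\mu y$ attains its maximum at a point of $\Lambda$. Its value at $\lambda_k$ is $C-\eps-\mu\lambda_k\ge C-4\eps$. If $y\in I_j$ with $j>k$, then $y\ge2^{3/5}\lambda_k>3\lambda_k/2$, and
\[
g(y)-\mu y<C-\tfrac32\mu\lambda_k\le C-\eps-\mu\lambda_k .
\]
If $y\in I_j$ with $j<k$, then $y<2\lambda_k/3$. For $y<1$ we have $g(y)<1<C-4\eps$, and for $y\ge1$,
\[
g(y)\le C-r(2\lambda_k/3)\le C-\tfrac23e^{\lambda_k/3}\eps<C-4\eps .
\]
The maximum is therefore attained in $\Lambda\cap I_k$, at a point where $g'=\mu$. Different values of $\mu$ give different points.

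\emph{Step 4: conclusion.} We have shown that $\Lambda\cap I_k=[\alpha_k,\beta_k]$ with $\alpha_k<\beta_k$. Also $\alpha_1=0$, $\lambda_1\le\beta_1<16.8$ and $\alpha_{k+1}/\beta_k\le2^{7/5}<3$. For $k\ge2$ and $\lambda\in[\alpha_k,\beta_k]$,
\[
\Phi(\lambda)>g(\lambda)=\hat g(\lambda)\ge g(\lambda_{k-1})=C-r(\lambda_k/2).
\]
By (\ref{eq:on}), this forces $(\lambda-\lambda_k)^2=O(\lambda_k^2\,r(\lambda_k/2))=o(1)$, which completes (ii).

For positive $\lambda\in\Lambda$, we have $g'(\lambda)>0$ because the tangent lies above $g$ and $g(2\lambda)=g(\lambda)+\phi(\lambda)>g(\lambda)$. We have $g'(\lambda)<1$ because $\phi'<1$ on $(0,\infty)$. The line that agrees with $\hat g$ on $[\beta_k,\alpha_{k+1}]$ lies above $g$ and touches it at both endpoints, so it is the tangent at both. A third point of contact would make $\hat g$ affine on part of $[\alpha_k,\beta_k]$ or of $[\alpha_{k+1},\beta_{k+1}]$, contrary to Step 1.
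\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:UB}]
(i) We use Theorem \ref{thm:finite}, which is proved below from Lemmas \ref{lem:shape} and \ref{lem:rho} alone. It gives the bound for $t\le T(n)$ at once. For $t>T(n)$, the maximum is $G(s^*)\le(n-1)f(1/m)+f(z)$, where $f(1/m)=t^t/(t+1)^{t+1}$. The ratio $f(z)/f(1/m)$ is at most $1$. By Lemma \ref{lem:shape} we have $ts^*\le v+s^*<3$, so also
\[
\frac{f(z)}{f(1/m)}=(h+1-(n-1)s^*)\paren{1-\frac ht}^t(1+s^*)^t<(h+1)e^{3-h}.
\]
Since $h=t-n+1$, the ratio is at most $\delta_{t-n}$.

\medskip
(ii) By Lemma \ref{lem:g}(iii), there is a line $\nu+\mu y$ with $0<\mu<1$ that lies above $g$ and equals $\hat g$ at $t/a$. By Lemma \ref{lem:chain}, every chain satisfies
\begin{equation}\label{eq:dual}
\sum_j\phi(y_j)-\mu\|\by\|_1\le\sup_{y\ge0}\,(g(y)-\mu y)\le\nu .
\end{equation}
Summing over the $a$ chains of $P$ gives
\[
t\,\E U_t\le\sum_i\phi(tp_i)\le a\nu+\mu t=a\,\hat g(t/a).
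\]
For large $k$ we have $\hat g(t/a)\le\hat g(\beta_k)=g(\beta_k)<C$. Finally, $\hat g=g$ on $[0,14]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
(i) The first assertion follows from Theorem \ref{thm:finite}. For the second, note as in \citet{BK} that $G(0)>(n-1)f(1/m)$.

\medskip
(ii) We first show that
\begin{equation}\label{eq:pois}
g_t\ge(1-3/t)\,g .
\end{equation}
For $0\le x\le1$ we have $(1-x)^t\ge(1-x^2)^te^{-tx}\ge(1-tx^2)e^{-tx}$. Hence $\phi_t(y)\ge(1-y^2/t)\phi(y)$ for $y\le t$, and this is trivial for $y>t$. It remains to bound by $3$ the mean of $y^2$ over the points $y=2^j\lambda$, $j\le-1$, with weights $\phi(y)$. Including the larger points with $j\ge0$ can only increase this mean. The sum of a nonnegative unimodal function over $\Z$ is at most its integral plus its maximum. The mean is therefore at most
\[
\frac1{\Phi(\lambda)}\sum_{j\in\Z}(2^j\lambda)^3e^{-2^j\lambda}\le\frac{2/\log2+27e^{-3}}{1.44}<3,
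\]
which proves (\ref{eq:pois}).

Let $\lambda=t/a$. If $\lambda\in\Lambda$, then $P_a$ has $t\,\E U_t=ag_t(\lambda)\ge(1-3/t)a\hat g(\lambda)$, as required. Otherwise $t>14$ and $\lambda=(1-\theta)\beta+\theta\alpha$, where $\beta=\beta_k$, $\alpha=\alpha_{k+1}$ and $0<\theta<1$. Take $\lfloor\theta a\rfloor$ copies of $\bd(\alpha)$ and $a-\lfloor\theta a\rfloor\ge1$ copies of $\bd(\beta)$. Their total mass is at most $t$. Add the shortfall to the first term of one copy of $\bd(\beta)$, and divide all terms by $t$. The resulting distribution has $\ell(P)=a$. Since $\hat g(\lambda)=(1-\theta)g(\beta)+\theta g(\alpha)$, (\ref{eq:pois}) gives
\[
t\,\E U_t\ge(1-3/t)\,a\hat g(\lambda)-\bigl(g(\alpha)-g(\beta)\bigr)-\phi(\beta/2).
\]
The interval $(\beta/2,\beta]$ contains a maximum point $y$ of $\Phi$, so $g(\beta)=\hat g(\beta)\ge g(y)\ge C-r(\beta/2)$. The two subtracted terms thus total at most $2r(\beta/2)$. For $y\ge7$ we have $yr(y)\le7r(7)<1/12$. Therefore
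\[
2r(\beta/2)<\frac1{3\beta}<\frac1\lambda=\frac at<\frac{a\hat g(\lambda)}{t},
\]
where we used $\lambda<\alpha<3\beta$ and $\hat g(\lambda)\ge g(\lambda_1)>1$. This proves the lower bound. Finally, $\hat g$ is nondecreasing and at most $C$, and $g(\lambda_k)=C-r(\lambda_k)\to C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
For $h\le2$ we have $t\le n+1\le T(n)$, and Lemma \ref{lem:shape}(i) shows that the uniform distribution is the only maximizer. Let $h\ge3$. The number $D=6n+4h-3$ of Lemma \ref{lem:rho} is an integer, and
\[
t\le n+\frac{\sqrt{18n-8}-1}{3}\iff(3h-2)^2\le18n-8\iff D\ge3h^2+1 .
\]
Hence $t>T(n)$ exactly when $D\le3h^2$ or $(n,t)=(6,9)$.

\medskip
(i) Assume that $D\ge3h^2+1$ and $(n,h)\ne(6,4)$, and suppose that there is a nonuniform maximizer. Then Lemma \ref{lem:shape} applies, and $G(s^*)\ge nf(1/n)=(1-1/n)^t$. We derive a contradiction, first for all pairs other than
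\begin{equation}\label{eq:four}
(n,h)=(4,3),\ (7,4),\ (10,5),\ (15,6).
\end{equation}
By Lemma \ref{lem:shape}(i), the pairs to consider are those in the table below and those with $h\ge10$. All of them have $h\ge4$ and $n\ge h+2$.

We shall check in each case that $\eta\le1$ and $\bar\rho<1$. Granting this, the weighted AM--GM inequality gives
\[
\frac{(n-1)f(x)}{f(1/n)}\le n^\rho(n-1)^{1-\rho}\le n-1+\bar\rho .
\]
For the heavy atom, $(h+1-(n-1)s^*)(1+s^*)\le h+1$ because $n-1\ge h+1$. So
\[
\frac{f(z)}{f(1/n)}=\paren{\frac nm}^m(h+1-(n-1)s^*)(1+s^*)^t\le\paren{\frac nm}^m(h+1)e^{v}.
\]
From $\log(1+u)\ge2u/(2+u)$ and $D-\eta\ge6n+3h$ we get
\[
m\log\frac mn\ge h+\frac{h^2}{2n+h}\ge h+\bar\rho .
\]
Altogether,
\[
\frac{G(s^*)}{f(1/n)}\le n-1+\bar\rho+Be^{-\bar\rho},\qquad B=(h+1)e^{v-h}.
\]
The right side is less than $n$ if $B<(1-\bar\rho)e^{\bar\rho}$. Since $\gamma e^{1-\gamma}$ increases on $[0,1]$, we reach a contradiction once we find $\gamma$ with
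\begin{equation}\label{eq:crit}
0<\gamma\le1-\bar\rho\qquad\text{and}\qquad B<\gamma e^{1-\gamma}.
\end{equation}

For $h\ge5$, the bound $\kappa<1$ gives $v<2/(1+\sqrt{1/5})<1.39$. For $h=4$ we have $v=2/(1+\sqrt{2n+8}/(n+2))$, which is below $1.39$ for $n\le10$ and always below $2$. For fixed $h$, both $\eta$ and $\bar\rho$ decrease in $n$. In each row of the following table, the smallest $n$ has $\eta<0.88$ and $\gamma\le1-3h^2/(D-1)$, so (\ref{eq:crit}) holds throughout the row.
\[
\begin{array}{c|c|c|c|c|c}
h&n&\text{least }D&\gamma&\gamma e^{1-\gamma}>&B<\\\hline
4&8,9,10&61&0.20&0.44&0.37\\
4&\ge11&79&0.38&0.70&0.68\\
5&\ge11&83&0.08&0.20&0.17\\
6&\ge16&117&0.06&0.15&0.07\\
7&\ge21&151&0.02&0.05&0.03\\
8&\ge28&197&0.02&0.05&0.02\\
9&\ge36&249&0.02&0.05&0.01
\end{array}
\]
For $h\ge10$, the assumption $6N\ge3h^2-4h+1$ gives $N\ge43.5$ and $N\ge4h$, and
\[
\eta\le\frac{2h^2}{3h^2-2h}+\frac7{4N}\le\frac57+\frac7{174}<0.76 .
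\]
Hence $1-\bar\rho\ge0.24/(3h^2+0.24)$, and we may take $\gamma=0.079/h^2$. Then $\gamma e^{1-\gamma}>0.21/h^2$, whereas
\[
h^2B\le h^2(h+1)e^{1.39-h}\le1100\,e^{-8.61}<0.201 .
\]
So (\ref{eq:crit}) holds here too. It remains to treat the four pairs (\ref{eq:four}).

\emph{The case $n=4$, $t=6$.} Here $s^*<2/5$. The function $L(s)$ has the sign of
\begin{multline*}
729(1-s)(1+s)^5-s(6-s)^5\\
=(27-90s)^2+s^2(2025-2160s-3285s^2-2946s^3-728s^4),
\end{multline*}
which is positive on $(0,2/5]$. This contradicts $L(s^*)=0$.

\emph{The case $n=7$, $t=10$.} Here $s^*<1.39/9$, so $z>0.37$ and
\[
G(s^*)\le6f(1/11)+f(0.37)<0.21030+0.00365<0.214<(6/7)^{10}.
\]

\emph{The case $n=10$, $t=14$.} Here $L(1/20)=\log91+13\log(21/31)<0$, so $s^*<1/20$. We have
\[
G(s)=9f(1/15)\,(1+s)(1-s/14)^{14}+f(2/5)\,(1-3s/2)(1+s)^{14},
\]
with $9f(1/15)<0.228385$ and $f(2/5)<0.000314$. For $0\le s\le1/20$,
\begin{align*}
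(1+s)(1-s/14)^{14}&\le(1+s)e^{-s}\le1-s^2/2+s^3/3\le1-\tfrac{29}{60}s^2,\\
(1-3s/2)(1+s)^{14}&\le e^{12.5s}\le1+12.5s+(12.5s)^2 .
\end{align*}
On this interval, therefore,
\[
G(s)\le0.228699+0.004s-0.06s^2<0.228766<(9/10)^{14}=0.2287679\ldots .
\]

\emph{The case $n=15$, $t=20$.} Here $19s^*<2/(1+\sqrt{1/3})<1.27$, so $z>0.288$ and
\[
G(s^*)\le14f(1/21)+f(0.288)<0.25126+0.00033<0.2516<(14/15)^{20}.
\]
Every case is contradictory, so the uniform distribution is the only maximizer.

\medskip
(ii) If $D\le3h^2$, then $\rho>1$ by Lemma \ref{lem:rho}, and $G(0)>(n-1)f(1/m)>nf(1/n)$. If $(n,t)=(6,9)$, then
\[
G(0)=\tfrac12(9/10)^9+2^{-10}>0.194>(5/6)^9 .
\]
In both cases every maximizer is nonuniform, and Lemma \ref{lem:shape}(ii) identifies it uniquely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:countable}]
(i) This was proved in Lemma \ref{lem:g}.

\medskip
(ii) It suffices to find $\mu\in(0,1)$ such that
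\begin{equation}\label{eq:unique}
t/a\ \text{ is the only maximum point of }\ g_t(y)-\mu y\ \text{ on }[0,\infty).
\end{equation}
Indeed, Lemma \ref{lem:chain} then shows that $\bd(t/a)$ is the only chain maximizing $\sum_j(\phi_t(y_j)-\mu y_j)$. Summing over the chains of $P$ gives $t\,\E U_t\le ag_t(t/a)$, with equality only for $P_a$.

Suppose that $t<2a$, and let $b=t/(t+1)$, so that $t/a\le2b$. The function $\phi_t(\min\{y,b\})$ is differentiable, concave, strictly concave on $[0,b]$, and at least $\phi_t(y)$. Hence $\sum_{j\ge1}\phi_t(\min\{2^{-j}y,b\})$ is a strictly concave majorant of $g_t$ that agrees with $g_t$ at $t/a$. Its derivative at $t/a$ lies in $(0,1)$ and serves as $\mu$.

If the second assertion were false, (\ref{eq:unique}) would fail for all $\mu\in(0,1)$ along a sequence with $a\to\infty$, $t\ge2a$ and $t/a\to\lambda\in(\alpha_k,\beta_k)$ for some $k$. As $t\to\infty$, the function $\phi_t$ and its first two derivatives converge to those of $\phi$, uniformly on bounded intervals. The same then holds for $g_t$ and $g$. In particular $\mu_t:=g_t'(t/a)\to g'(\lambda)\in(0,1)$.

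Since $g_t\le C$, the maximum points of $g_t(y)-\mu_ty$ lie in $[0,C/\mu_t]$. They converge to $\lambda$, which is the only maximum point of $g(y)-g'(\lambda)y$ by Lemma \ref{lem:g}(iii). As $g''(\lambda)<0$, there is a fixed neighborhood of $\lambda$ on which $g_t(y)-\mu_ty$ is eventually strictly concave, and its only critical point there is $t/a$. So (\ref{eq:unique}) eventually holds with $\mu=\mu_t$, a contradiction.

\medskip
(iii) Let $\nu+\mu y$ be the common tangent at $\beta_k$ and $\alpha_{k+1}$, and note that $\nu\ge g(0)=0$. Define the deficiency of a chain by
\[
\Delta(\by)=\nu+\mu\|\by\|_1-\sum_j\phi(y_j).
\]
This function is continuous in $\|\cdot\|_1$, and nonnegative by (\ref{eq:dual}). By Lemmas \ref{lem:chain} and \ref{lem:g}(iii), it vanishes only at $\bd(\beta_k)$ and $\bd(\alpha_{k+1})$. Once $t/a\in(\beta_k,\alpha_{k+1})$, Proposition \ref{prop:tight}(ii) shows that the deficiencies of the chains of a maximizer sum to at most
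\[
a\hat g(t/a)-t\,\E U_t\le4Ca/t<1 .
\]
Lemma \ref{lem:chain} also gives $\sum_j\phi(y_j)\le C$, so each of these chains has mass at most $(1+C)/\mu$. They therefore lie in a fixed compact set. On that set, $\Delta$ is bounded away from $0$ outside the $\eps$-neighborhoods of its two zeros. Hence, for every $\eps>0$, the number of chains outside these neighborhoods stays bounded as $a\to\infty$. The masses of the chains are bounded and their average $t/a$ tends to $(1-\theta)\beta_k+\theta\alpha_{k+1}$, which forces the limiting fractions $1-\theta$ and $\theta$.
\end{proof}

\section{Application: sample size for a prescribed coverage}

Let $t(a,\eps)$ be the least number of draws which guarantees $\E U_t\le\eps$ for every $P$ with $\ell(P)\le a$. The bounds of \citet{BK} determine it up to a constant factor for small $\eps$. The results above determine it up to an additive constant, uniformly in $a$ and $\eps$. Since $\hat g(\lambda)/\lambda$ decreases strictly from $1$ to $0$, for $0<\eps<1$ there is a unique $\lambda(\eps)>0$ with $\hat g(\lambda(\eps))=\eps\lambda(\eps)$. It satisfies $\eps\lambda(\eps)\to C$ as $\eps\to0$.

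\begin{thm}
For all $a\ge1$ and $0<\eps\le1/20$,
\[
\lceil a\lambda(\eps)\rceil-6\le t(a,\eps)\le\lceil a\lambda(\eps)\rceil .
\]
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{thm:UB}(ii). For the lower bound, put $t=\lceil a\lambda(\eps)\rceil-7$ and $\lambda=t/a$. Since $\hat g(27)/27>1.44/27>1/20$, we have $\lambda(\eps)>27$, and so $t\ge\lambda>20$. Moreover
\[
1+\frac6t<\frac{\lambda(\eps)}{\lambda}\le1+\frac7t .
\]
A supporting line of $\hat g$ at $\lambda$ has slope at most $(C-g(\lambda_1))/(\lambda-\lambda_1)$, which is less than $10^{-4}/\lambda$ by Lemma \ref{lem:g}(i). As $\hat g(\lambda)>1$, this gives $\hat g(\lambda(\eps))\le(1+10^{-3}/t)\,\hat g(\lambda)$. The distribution of Proposition \ref{prop:tight}(ii) therefore has
\[
\E U_t\ge\paren{1-\frac4t}\frac{\hat g(\lambda)}{\lambda}\ge\frac{(1-4/t)(1+6/t)}{1+10^{-3}/t}\,\eps>\eps,
\]
where the last step uses $t>20$. For a fixed distribution $\E U_t$ is nonincreasing in $t$, so $t(a,\eps)\ge t+1$.
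\end{proof}

\end{document}
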